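\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newcommand{\T}{^{\mathsf{T}}}
\newcommand{\B}[1]{\mathbf{#1}}
\newcommand{\C}[1]{\mathcal{#1}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\xb}{\bar{\mathbf{x}}}
\newcommand{\yb}{\bar{\mathbf{y}}}
\newcommand{\bxi}{\bm{\xi}}
\DeclareMathOperator{\sign}{sign}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\title{A Short Proof of Synchronization in Networks of $\sigma$-QUAD Systems via Pairwise Differences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Coraggio, DeLellis and di Bernardo proved that identical piecewise-smooth agents with the $\sigma$-QUAD property synchronize when they are coupled through two connected undirected layers, one diffusive and one discontinuous. The inner coupling matrices must satisfy positivity conditions, and the two nonnegative gains must be large enough in terms of the algebraic connectivity of the first layer and the minimum density of the second. Their proof classifies the generators of a family of polyhedral cones. We give a short, self-contained proof in which each agent is compared with every other agent rather than with the network average. The cones are replaced by sorting a list of real numbers. Under the same hypotheses, the argument shows that half of the original discontinuous gain suffices. We also show that, for every pair of connected graphs, no smaller fraction works for the whole class of $\sigma$-QUAD agents.
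\end{abstract}

%---------------------------------------------------------------------
\section{Introduction}

Relays, dry friction and switching controllers lead to vector fields with jumps \cite{filippov,cortes}. When such systems are joined in a network, a jump can push two agents apart at a fixed rate however close they are, whereas diffusive coupling fades as they approach each other. Diffusive coupling alone therefore does not give asymptotic synchronization in general; conditions for bounded synchronization are given in \cite{bounded}.

Coraggio, DeLellis and di Bernardo \cite{cdd} overcame this obstacle with a second layer of coupling, driven by the signs of the state differences. Their main theorem gives explicit gains that ensure global asymptotic synchronization of $\sigma$-QUAD agents. Most of its proof is spent comparing the deviations of the agents from their average with the differences across edges, in the $1$-norm. To this end the authors introduce \emph{star functions}, decompose their domain into polyhedral cones, show that the generators correspond to bipartitions and tripartitions of the graph, and reduce the latter to the former. Their later work on heterogeneous networks \cite{hetero} refers back to this argument, and we know of no other proof of the theorem.

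The tools we use instead are classical. A Lyapunov function summed over all pairs of agents is the basis of the connection graph method of Belykh, Belykh and Hasler \cite{bbh}. Orange and Verdi\`ere \cite{ov} extended that method to nonlinear couplings, and their computation is the closest to ours. They use a diagonal quadratic form and a single pseudometric, and they estimate the resulting graph constant by means of paths. The relation between $1$-norm distances and cuts is standard in the study of the sparsest cut problem \cite{llr}. In the form of a coarea formula, it was applied to consensus by Ben-Ameur, Bianchi and Jakubowicz \cite{bbj}. More recently, Li, Wang and Li \cite{lww} gave exact consensus conditions for perturbed scalar integrators with sign coupling, under a different notion of solution.

Our observation is that the theorem of \cite{cdd} is already a statement about pairs. The $\sigma$-QUAD property concerns a pair of states, and the density of a cut is the fraction of separated pairs that are edges. If the Lyapunov function is also written in terms of pairs, the difficult inequality of \cite{cdd} never arises. This has three consequences.
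\begin{enumerate}
\item The theorem follows from one differentiation and one count of the gaps in a sorted list. The proof covers all Filippov solutions, including sliding ones.
\item With the other hypotheses unchanged, the threshold on the discontinuous gain is halved.
\item The halved threshold is optimal over the class of $\sigma$-QUAD agents, for every pair of connected graphs. This is shown separately and is not needed for the theorem.
\end{enumerate}

%---------------------------------------------------------------------
\section{Notation and description of the problem}

\subsection{Notation}

We write $\|\cdot\|_p$ for the $p$-norm and $\B{1}$ for the vector of ones. The function $\sign$ acts on each component of a vector, with $\sign(0)=0$. The notation $\B{P}>0$ means that $\B{P}$ is symmetric and positive definite. The eigenvalues of a symmetric matrix are $\lambda_{\min}=\lambda_1\le\lambda_2\le\dots\le\lambda_{\max}$. A sum over the edges of a graph counts each edge once.

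\subsection{Problem description}

Let $\C{G}=(\C{V},\C{E})$ and $\C{G}_\dd=(\C{V},\C{E}_\dd)$ be undirected unweighted graphs on $\C{V}=\{1,\dots,N\}$, with $N\ge2$. Agent $i$ has state $\B{x}_i\in\RR^n$, and $\B{x}_{ij}\triangleq\B{x}_i-\B{x}_j$. The network studied in \cite{cdd} is
\begin{align}
\dot{\B{x}}_i&=\B{f}(\B{x}_i;t)+\B{u}_i,\qquad i=1,\dots,N,\label{eq:network}\\
\B{u}_i&=-c\sum_{j:\{i,j\}\in\C{E}}\B{\Gamma}\B{x}_{ij}
-c_\dd\sum_{j:\{i,j\}\in\C{E}_\dd}\B{\Gamma}_\dd\sign(\B{x}_{ij}),\label{eq:coupling}
\end{align}
with gains $c,c_\dd\ge0$ and inner coupling matrices $\B{\Gamma},\B{\Gamma}_\dd\in\RR^{n\times n}$. The only regularity we need from the piecewise-smooth field $\B{f}$ is that it is measurable and locally bounded.

Let $\xb\in\RR^{nN}$ be the stack of the states, and write \eqref{eq:network}--\eqref{eq:coupling} as $\dot{\xb}=\B{F}(\xb;t)$. A \emph{solution} is meant in the sense of Filippov: it is a locally absolutely continuous curve such that, for almost every $t$,
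\begin{equation}\label{eq:filippov}
\dot{\xb}\in\C{F}(\xb;t)\triangleq\bigcap_{r>0}\ \bigcap_{\C{N}\text{ null}}\overline{\mathrm{co}}\;\B{F}\bigl(B_r(\xb)\setminus\C{N};t\bigr).
\end{equation}
Here $B_r(\xb)$ is the ball of radius $r$ about $\xb$, and $\overline{\mathrm{co}}$ is the closed convex hull. Solutions exist locally from every initial condition and can be continued for as long as they stay bounded \cite[\S7]{filippov}. They need not be unique.

\begin{defn}[Global asymptotic synchronization]
The network is \emph{globally asymptotically synchronized} if every solution extends to all future times and satisfies $\B{x}_{ij}(t)\to\B{0}$ as $t\to+\infty$, for all $i,j$.
\end{defn}

%---------------------------------------------------------------------
\section{Mathematical preliminaries}

For $\B{A}\in\RR^{n\times n}$ we use the matrix measures
\[
\mu_2(\B{A})=\lambda_{\max}\Bigl(\frac{\B{A}+\B{A}\T}{2}\Bigr),\qquad
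\mu_\infty(\B{A})=\max_h\Bigl(A_{hh}+\sum_{k\ne h}|A_{hk}|\Bigr),
\]
and we set $\mu_p^-(\B{A})\triangleq-\mu_p(-\B{A})$. For every $\bxi\in\RR^n$,
\begin{equation}\label{eq:measures}
\begin{gathered}
\mu_2^-(\B{A})\|\bxi\|_2^2\le\bxi\T\B{A}\bxi\le\mu_2(\B{A})\|\bxi\|_2^2,\\
\mu_\infty^-(\B{A})\|\bxi\|_1\le\bxi\T\B{A}\sign(\bxi)\le\mu_\infty(\B{A})\|\bxi\|_1.
\end{gathered}
\end{equation}
The first line is Rayleigh's principle. The second, which also appears in \cite{cdd}, holds because the $h$-th summand $\xi_h(\B{A}\sign(\bxi))_h$ differs from $A_{hh}|\xi_h|$ by at most $|\xi_h|\sum_{k\ne h}|A_{hk}|$.

\subsection{\texorpdfstring{$\sigma$}{sigma}-QUAD property}

\begin{defn}[$\sigma$-QUAD \cite{cdd}]
Fix $\B{P},\B{Q},\B{M}\in\RR^{n\times n}$. The field $\B{f}$ is \emph{$\sigma$-QUAD$(\B{P},\B{Q},\B{M})$} if, for all $\bxi_1,\bxi_2\in\RR^n$ and all $t$, the difference $\bxi=\bxi_1-\bxi_2$ satisfies
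\[
\bxi\T\B{P}\,[\B{f}(\bxi_1;t)-\B{f}(\bxi_2;t)]\le\bxi\T\B{Q}\bxi+\bxi\T\B{M}\sign(\bxi).
\]
\end{defn}

With $q\triangleq\mu_2(\B{Q})$ and $m\triangleq\mu_\infty(\B{M})$, this property and \eqref{eq:measures} give
\begin{equation}\label{eq:quad}
\bxi\T\B{P}\,[\B{f}(\bxi_1;t)-\B{f}(\bxi_2;t)]\le q\|\bxi\|_2^2+m\|\bxi\|_1.
\end{equation}

\subsection{Network notation and definitions}

We denote by $\B{L}$ the Laplacian matrix of $\C{G}$. The disagreement among the agents is measured by
\[
D_1\triangleq\frac1N\sum_{i<j}\|\B{x}_{ij}\|_1,\qquad
D_2\triangleq\frac1N\sum_{i<j}\|\B{x}_{ij}\|_2^2,
\]
where the sums run over all pairs of agents, adjacent or not. A \emph{cut} of a graph splits its vertices into two nonempty sets. We write $N_1,N_2$ for their sizes and $b$ for the number of edges between them.

\begin{defn}[Minimum density \cite{cdd}]\label{def:density}
The \emph{minimum density} of $\C{G}_\dd$ is
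\[
\delta_{\C{G}_\dd}\triangleq\frac N2\ \min_{\text{cuts of }\C{G}_\dd}\ \frac{b}{N_1N_2}.
\]
A cut attaining the minimum is called a \emph{sparsest cut}.
\end{defn}

If the two graphs are connected, then $\lambda_2(\B{L})>0$ and $\delta_{\C{G}_\dd}>0$.

%---------------------------------------------------------------------
\section{Convergence results}

The main theorem of \cite{cdd} is the following statement with the stronger hypothesis $c_\dd\ge c_\dd^*$ in (c).

\begin{thm}\label{thm:main}
Consider network \eqref{eq:network}--\eqref{eq:coupling}, with $c,c_\dd\ge0$. Suppose that
\begin{enumerate}[(a)]
\item $\B{f}$ is $\sigma$-QUAD$(\B{P},\B{Q},\B{M})$ with $\B{P}>0$, and both $\gamma\triangleq\mu_2^-(\B{P}\B{\Gamma})$ and $\gamma_\dd\triangleq\mu_\infty^-(\B{P}\B{\Gamma}_\dd)$ are positive;
\item both $\C{G}$ and $\C{G}_\dd$ are connected;
\item $c>c^*$ and $c_\dd\ge\tfrac12c_\dd^*$, where
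\[
c^*\triangleq\frac{\mu_2(\B{Q})}{\lambda_2(\B{L})\,\gamma},\qquad
c_\dd^*\triangleq\frac{\mu_\infty(\B{M})}{\delta_{\C{G}_\dd}\,\gamma_\dd}.
\]
\end{enumerate}
Then the network is globally asymptotically synchronized, and the differences $\B{x}_{ij}$ decay exponentially.
\end{thm}

The factor $\tfrac12$ cannot be lowered for any pair of connected graphs. To see this, take $n=1$, $\B{\Gamma}=\B{\Gamma}_\dd=1$ and $f(\xi)=\sign(\xi)-\beta$ with $\beta$ constant. This field is $\sigma$-QUAD$(1,0,2)$, so that $c^*=0$ and $\tfrac12c_\dd^*=1/\delta_{\C{G}_\dd}$.

\begin{prop}\label{prop:sharp}
Let $\C{G}$ and $\C{G}_\dd$ be connected, and let $c>0$ and $0\le c_\dd<1/\delta_{\C{G}_\dd}$. For some $\beta$, the scalar network just described has a constant solution whose components are not all equal.
\end{prop}

Both results are proved in Section \ref{sec:proofs}.

\begin{rem}[Conventions]
The proof in \cite{cdd} also uses, without saying so, that $\B{P},\B{Q},\B{M}$ are constant, that $\B{P}$ is symmetric and that the gains are nonnegative. The sign convention on the gains costs no generality, for the following reasons.

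The condition $c\ge0$ follows from (c) unless $\mu_2(\B{Q})<0$, and in that case it cannot be dropped. Take $f(\xi)=-\xi$, $(\B{P},\B{Q},\B{M})=(1,-1,0)$, $\B{\Gamma}=\B{\Gamma}_\dd=1$, and the three-vertex path for both layers. For $c=-\tfrac12>c^*=-1$ and $c_\dd=0$, the curve $e^{t/2}(1,-2,1)$ is a solution.

The condition $c_\dd\ge0$ always follows from (c). Indeed, applying \eqref{eq:quad} to $k$ equal pieces of the segment from $\B{0}$ to $\bxi\ne\B{0}$ and adding gives $\bxi\T\B{P}[\B{f}(\bxi;t)-\B{f}(\B{0};t)]\le q\|\bxi\|_2^2+km\|\bxi\|_1$ for every $k\ge1$. Hence $m\ge0$.
\end{rem}

%---------------------------------------------------------------------
\section{Examples}

\subsection{Two agents}

Let $N=2$, $f(\xi)=\sign(\xi)$, $\B{\Gamma}=\B{\Gamma}_\dd=1$ and $c>0$, with one edge in each layer. Then $\delta_{\C{G}_\dd}=1$. The theorem of \cite{cdd} requires $c_\dd\ge2$, while Theorem \ref{thm:main} requires $c_\dd\ge1$. For $c_\dd<1$ synchronization fails, since $x_1=-x_2=(1-c_\dd)/(2c)$ is an equilibrium.

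\subsection{A network of relay systems}

The relay systems considered in \cite{cdd} have $\B{f}(\bxi)=\B{A}\bxi-[1\ \ {-2}\ \ 1]\T\sign(\xi_1)$, with $\B{A}\in\RR^{3\times3}$ and $\B{\Gamma}=\B{\Gamma}_\dd=\B{I}$. Since $\sign$ is nondecreasing and varies by at most $2$, this field is $\sigma$-QUAD$(\B{I},\B{A},\mathrm{diag}(0,4,2))$. For the value $\delta_{\C{G}_\dd}\approx1.29$ reported there, the discontinuous gain that suffices when $c>c^*$ drops from about $3.10$ to about $1.55$.

%---------------------------------------------------------------------
\section{Proofs}\label{sec:proofs}

Section \ref{sec:lemma} compares sums over edges with sums over all pairs. Section \ref{sec:main} deduces Theorem \ref{thm:main}. Section \ref{sec:sharp}, which is independent of both, proves Proposition \ref{prop:sharp}.

\subsection{Preliminary lemma}\label{sec:lemma}

Both of the following inequalities are classical \cite{fiedler,llr}.

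\begin{lem}[Edges and pairs]\label{lem:pairs}
For all $\B{x}_1,\dots,\B{x}_N\in\RR^n$,
\[
\sum_{\{i,j\}\in\C{E}}\|\B{x}_{ij}\|_2^2\ge\lambda_2(\B{L})\,D_2,\qquad
\sum_{\{i,j\}\in\C{E}_\dd}\|\B{x}_{ij}\|_1\ge2\delta_{\C{G}_\dd}\,D_1.
\]
\end{lem}

\begin{proof}
Every term is a sum over the $n$ components, so we may take $n=1$. Subtracting a constant, we may assume $\sum_ix_i=0$. Then $D_2=\|\xb\|_2^2$, and the first inequality is Rayleigh's bound $\xb\T\B{L}\xb\ge\lambda_2(\B{L})\|\xb\|_2^2$ for $\xb\perp\B{1}$.

For the second, number the vertices so that $x_1\le\dots\le x_N$. For $i<j$, the distance $|x_{ij}|$ is the sum of the gaps $g_k\triangleq x_{k+1}-x_k\ge0$ with $i\le k<j$. Thus $g_k$ is counted by exactly the pairs that the cut $\{1,\dots,k\},\{k+1,\dots,N\}$ separates. There are $k(N-k)$ such pairs; let $b_k$ of them be edges of $\C{G}_\dd$. By Definition \ref{def:density},
\[
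\sum_{\{i,j\}\in\C{E}_\dd}|x_{ij}|=\sum_{k=1}^{N-1}b_k\,g_k
\ge\frac{2\delta_{\C{G}_\dd}}{N}\sum_{k=1}^{N-1}k(N-k)\,g_k=2\delta_{\C{G}_\dd}D_1.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:main}

\subsubsection{Decrease of the Lyapunov function}

Let
\[
V(\xb)\triangleq\frac1{2N}\sum_{i<j}\B{x}_{ij}\T\B{P}\B{x}_{ij}.
\]
Its gradient with respect to $\B{x}_i$ is $\nabla_iV=\frac1N\sum_k\B{P}\B{x}_{ik}$, so $\nabla_iV-\nabla_jV=\B{P}\B{x}_{ij}$. In \eqref{eq:coupling}, an edge $\{i,j\}$ subtracts some vector $\B{w}$ from $\B{u}_i$ and adds the same vector to $\B{u}_j$. It therefore contributes $-\B{x}_{ij}\T\B{P}\B{w}$ to $\nabla V\T\B{F}$. Hence, at every $\xb$ and $t$,
\begin{align*}
\nabla V\T\B{F}={}&\frac1N\sum_{i<j}\B{x}_{ij}\T\B{P}\,[\B{f}(\B{x}_i;t)-\B{f}(\B{x}_j;t)]\\
&-c\sum_{\{i,j\}\in\C{E}}\B{x}_{ij}\T\B{P}\B{\Gamma}\B{x}_{ij}
-c_\dd\sum_{\{i,j\}\in\C{E}_\dd}\B{x}_{ij}\T\B{P}\B{\Gamma}_\dd\sign(\B{x}_{ij}).
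\end{align*}
By \eqref{eq:quad}, the first term is at most $qD_2+mD_1$. By \eqref{eq:measures} and Lemma \ref{lem:pairs}, the two edge sums are at least $\gamma\lambda_2(\B{L})D_2$ and $2\gamma_\dd\delta_{\C{G}_\dd}D_1$, respectively. So
\[
\nabla V\T\B{F}\le\bigl(q-c\gamma\lambda_2(\B{L})\bigr)D_2+\bigl(m-2c_\dd\gamma_\dd\delta_{\C{G}_\dd}\bigr)D_1.
\]
Hypothesis (c) says exactly that the first coefficient is negative and the second is nonpositive. Since $2V\le\lambda_{\max}(\B{P})D_2$, we obtain
\begin{equation}\label{eq:decay}
\nabla V\T\B{F}\le-\kappa V,\qquad\kappa\triangleq\frac{2\bigl(c\gamma\lambda_2(\B{L})-q\bigr)}{\lambda_{\max}(\B{P})}>0.
\end{equation}

\subsubsection{Passage to solutions}

What remains is routine. Fix $\xb$, $t$ and $\varepsilon>0$. Inequality \eqref{eq:decay} holds at every point, $V$ and $\nabla V$ are continuous, and $\B{F}$ is locally bounded. Therefore $\nabla V(\xb)\T\B{F}(\yb;t)\le-\kappa V(\xb)+\varepsilon$ for all $\yb$ close to $\xb$. This linear inequality passes to the closed convex hull in \eqref{eq:filippov}. As $\varepsilon$ is arbitrary, every solution, sliding or not, satisfies $\dot V\le-\kappa V$ almost everywhere. Thus
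\[
V(\xb(t))\le e^{-\kappa(t-t_0)}\,V(\xb(t_0)),\qquad t\ge t_0,
\]
and, since $\B{P}>0$, all the $\B{x}_{ij}$ decay exponentially.

To exclude escape in finite time, take $U\triangleq\frac12\sum_i\B{x}_i\T\B{P}\B{x}_i$, much as in \cite[Proposition 3.1]{ov}. Again $\nabla_iU-\nabla_jU=\B{P}\B{x}_{ij}$, so the edges make the same nonpositive contribution as before. Then \eqref{eq:quad} with $\bxi_2=\B{0}$ gives, on any bounded time interval and for some constant $C$,
\[
\nabla U\T\B{F}\le\sum_i\bigl(q\|\B{x}_i\|_2^2+m\|\B{x}_i\|_1+\B{x}_i\T\B{P}\B{f}(\B{0};t)\bigr)\le C(1+U).
\]
As above, $\dot U\le C(1+U)$ almost everywhere along solutions. They are therefore bounded on bounded time intervals and extend to all future times. \qed

\begin{rem}[Where the factor two was lost]
The inequality obtained in \cite{cdd} from star functions is $\sum_{\{i,j\}\in\C{E}_\dd}\|\B{x}_{ij}\|_1\ge\delta_{\C{G}_\dd}\sum_i\|\B{x}_i-\tilde{\B{x}}\|_1$, where $\tilde{\B{x}}$ is the average state. It follows from Lemma \ref{lem:pairs} and the triangle inequality $\sum_i\|\B{x}_i-\tilde{\B{x}}\|_1\le2D_1$. One could shorten the original proof in this way, but the detour through the average adds steps and doubles the threshold.
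\end{rem}

\subsection{Proof of Proposition \ref{prop:sharp}}\label{sec:sharp}

For $\xb\in\RR^N$, define
\[
E(\xb)\triangleq\frac c2\,\xb\T\B{L}\xb+c_\dd\sum_{\{i,j\}\in\C{E}_\dd}|x_{ij}|,\qquad
J(\xb)\triangleq E(\xb)-\|\xb\|_1.
\]
Since $c\lambda_2(\B{L})>0$, the function $J$ attains its minimum over $\C{S}\triangleq\{\xb:\B{1}\T\xb=0\}$ at some point $\B{z}$. We show that $\B{z}$ is the required equilibrium.

\medskip\noindent
(i) \emph{The components of $\B{z}$ are not all equal.} Let $\B{w}\in\C{S}$ take the values $1/N_1$ and $-1/N_2$ on the two sides of a sparsest cut of $\C{G}_\dd$. Then $J(\varepsilon\B{w})=2\varepsilon(c_\dd\delta_{\C{G}_\dd}-1)+O(\varepsilon^2)<0$ for small $\varepsilon>0$. Hence $\B{z}\ne\B{0}$, and $\B{0}$ is the only point of $\C{S}$ with equal components.

\medskip\noindent
(ii) \emph{No component of $\B{z}$ vanishes.} Suppose that $\C{Z}\triangleq\{i:z_i=0\}$ has $k\ge1$ elements; by (i), $k<N$. Let $\B{d}\in\C{S}$ equal $N-k$ on $\C{Z}$ and $-k$ elsewhere. If $d_i\ne d_j$, then $z_i\ne z_j$. So each absolute value in $J(\B{z}+\varepsilon\B{d})$ is affine in $\varepsilon$ near $0$, apart from the terms $|z_i+\varepsilon d_i|$ with $i\in\C{Z}$. For small $\varepsilon>0$ this gives
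\[
J(\B{z}+\varepsilon\B{d})+J(\B{z}-\varepsilon\B{d})-2J(\B{z})=c\,\varepsilon^2\,\B{d}\T\B{L}\B{d}-2\varepsilon k(N-k)<0,
\]
which contradicts the minimality of $\B{z}$.

\medskip\noindent
(iii) \emph{The point $\B{z}$ is an equilibrium.} Set $\B{s}\triangleq\sign(\B{z})$, $\beta\triangleq\B{1}\T\B{s}/N$ and $H(\xb)\triangleq E(\xb)-(\B{s}-\beta\B{1})\T\xb$. By (ii), $H=J$ on a neighbourhood of $\B{z}$ in $\C{S}$. Adding a multiple of $\B{1}$ to $\xb$ does not change $H$, so $\B{z}$ is a local minimizer of $H$ in $\RR^N$. Also by (ii), the field $\B{F}$, which here does not depend on $t$, equals $-\nabla H$ almost everywhere near $\B{z}$.

Suppose that $\B{0}\notin\C{F}(\B{z})$. Separating $\B{0}$ from one of the closed convex sets in \eqref{eq:filippov} gives a vector $\B{v}$ with $\B{v}\T\nabla H\le-1$ almost everywhere near $\B{z}$. Since $H$ is locally Lipschitz, we may integrate along almost every segment parallel to $\B{v}$. By continuity, $H(\B{z}+\varepsilon\B{v})\le H(\B{z})-\varepsilon$ for small $\varepsilon>0$, which is impossible at a local minimizer. Hence $\B{0}\in\C{F}(\B{z})$, and $\xb(t)\equiv\B{z}$ is a solution. \qed

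%---------------------------------------------------------------------
\section{Conclusions}

Once the Lyapunov function is written as a sum over pairs of agents, the synchronization theorem of \cite{cdd} reduces to two comparisons between edges and pairs. Rayleigh's principle gives the one for the diffusive layer, and sorting gives the one for the discontinuous layer. For identical $\sigma$-QUAD agents on connected undirected layers, with the same conditions on the inner coupling matrices, this halves the sufficient discontinuous gain.

The new threshold is optimal for the class as a whole, although a particular vector field may synchronize with a smaller gain. The proof uses that each edge acts equally and oppositely on its two ends, so directed layers would need a different argument.

%---------------------------------------------------------------------
\end{document}
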